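# Gap-Adaptive Smoothing and Importance Sampling for the Conditional Value-at-Risk: Optimal Evaluation Counts Beyond the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling methods for conditional value-at-risk (CVaR) optimization rest on the expectation that scenarios far from the tail should cost little. Worst-case theory cannot confirm this: for $n$ convex Lipschitz losses and a high confidence level $\alpha$, order $n\varepsilon^{-2/3}+\varepsilon^{-2}$ evaluations are necessary. We determine how the cost depends on the distance from the tail. Let scenario $i$ have probability $p_i$, and let its loss at a solution lie $\Delta_i\ge0$ below the value-at-risk, with $\Delta_i=0$ in the tail. We give a randomized method that does not know these gaps and finds an $\varepsilon$-optimal decision with

$$\widetilde O\Bigg(n+\frac1{\varepsilon^{2}}+\sum_{i=1}^n\min\Bigg\{\frac1{(\Delta_i+\varepsilon)^{2/3}},\ \sqrt{\frac{p_i}{(1-\alpha)\,\varepsilon\,(\Delta_i+\varepsilon)}}\Bigg\}\Bigg)$$

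evaluations of individual losses and their subgradients. For equally likely scenarios and a tail of at most $1/(4\varepsilon^2)$ of them, we prove that this is optimal up to logarithms for every vector of gaps. We then show that the worst case disappears under noise. If arbitrary convex Lipschitz losses are shifted by independent random constants with bounded densities, the same method uses $\widetilde O(n+\varepsilon^{-2})$ evaluations, in every dimension and at every confidence level.

## 1. Introduction and motivation

In risk-averse optimization, evaluating one scenario can require a simulation or the solution of a differential equation. The number of evaluations then determines the cost of a method. When the objective is the CVaR [16] at a confidence level near one, few scenarios contribute to it, but which ones do depends on the unknown solution.

Asness, Keith, Lazarov, Malandii, and Uryasev [2] address this with EASIeST, which smooths the CVaR with a Fermi–Dirac divergence and samples scenarios from the resulting dual weights. In their experiments, scenarios outside the tail gradually stop being evaluated. Their analysis does not bound the total number of evaluations.

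This raises a quantitative question. A scenario that has left the tail may return, so it cannot simply be dropped. How much work must be spent on such scenarios, and when does tail risk become as cheap to minimize as an expectation? This paper answers the first question up to logarithmic factors and gives two general answers to the second.

### 1.1. Related work on the cost of non-tail scenarios

Levy, Carmon, Duchi, and Sidford [13] showed that order $((1-\alpha)\varepsilon^2)^{-1}$ evaluations are sufficient, and necessary when $n$ is large. Curi et al. [7] analyzed an adaptive sampler with a bound of order $n\varepsilon^{-2}$, up to logarithms. For the maximum loss, Carmon, Jambulapati, Jin, and Sidford [5] and Asi et al. [1] established the rate $\widetilde\Theta(n\varepsilon^{-2/3}+\varepsilon^{-2})$. Carmon and Hausler [4] extended the upper bound to a class that includes CVaR. None of these bounds improves when most scenarios are far from the tail. Gladin, Popova, and Babinskii [9] give localized guarantees for a subgradient method that maximizes over a random subset of the losses.

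Screening and working-set methods [10, 19] exploit inactive terms by enclosing the solution in a small region, typically through strong convexity. Effort is allocated according to gaps in best-arm identification [8] and in nested risk estimation [3], where the quantities being compared are fixed. In our setting they move with the decision, and the set of near-optimal decisions can be large. To our knowledge, neither the gap-dependent complexity nor the smoothed complexity, in the sense of Spielman and Teng [18], was known, even for the maximum loss.

We use several existing ideas. The dual step is the Fermi–Dirac proximal step of [2], with a separate step size and update period for each scenario. Reusing entropic weights inside a small ball comes from [4, 5]. The square-root term is analogous to the gain of randomized primal–dual methods [22]. Our primal step uses proximal centers on several time scales, as do sliding methods [12, 21] and the matrix game algorithm of [11]. The lower bound combines the hidden chain of [5] with the parallel chains of [20].

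### 1.2. Background

There are $n\ge2$ scenarios with probabilities $p_i>0$. The set $\mathcal X\subset\mathbb R^d$ is closed, convex, and contained in the unit ball around a given $x^0\in\mathcal X$. The losses $F=(F_1,\dots,F_n)$ are convex on $\mathcal X$. One *call* at $(i,x)$, with $x\in\mathcal X$, returns $F_i(x)$ and $\nabla F_i(x)$, a fixed selection of subgradients of norm at most one. Other radii and Lipschitz constants follow by scaling. For $\alpha\in(0,1)$ and $0<\varepsilon\le1/4$, we seek an $\varepsilon$-minimizer of

$$f(x)=\mathsf{CVaR}_\alpha(F(x)),\qquad f^\star=\min_{x\in\mathcal X}f(x).$$

Put $c_i=\min\{1,p_i/(1-\alpha)\}$ and $\mathcal Q=\{q:0\le q\le c,\ \mathbf 1^\top q=1\}$. For $v\in\mathbb R^n$,

$$\mathsf{CVaR}_\alpha(v)=\max_{q\in\mathcal Q}\langle q,v\rangle=\min_{t\in\mathbb R}\Big\{t+\sum_ic_i(v_i-t)_+\Big\}.\tag{1.1}$$

The value-at-risk $t(v)=\min\{t:\sum_{i:v_i>t}c_i\le1\}$ attains the minimum. Both $t(v)$ and $\mathsf{CVaR}_\alpha(v)$ are monotone in $v$ and commute with adding constants, and CVaR is sublinear.

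An *optimal pair* $(x,t)$ minimizes $t+\sum_ic_i(F_i(x)-t)_+$ over $\mathcal X\times\mathbb R$. The *gaps* of a pair are $\Delta_i=(t-F_i(x))_+$.

Constants in $O(\cdot)$ are absolute. The notation $\widetilde O$ also hides powers of $\log(n/(\varepsilon\delta))$, where $\delta\in(0,1/2]$ is the failure probability.

### 1.3. Contributions

We assign to scenario $i$, at distance $s>0$ from the tail, the price

$$h_i(s)=\frac1{s^{2/3}+\sqrt{\varepsilon s/c_i}},\qquad\text{and write}\qquad h(\sigma)=\sum_ih_i(\sigma_i).$$

Up to a factor of two, $h_i(s)$ equals $\min\{s^{-2/3},\sqrt{c_i/(\varepsilon s)}\}$.

**Main contributions.**

- *Adaptation to unknown gaps.* Algorithm 1 uses $\widetilde O(n+\varepsilon^{-2}+\sum_ih_i(\Delta_i+\varepsilon))$ calls (Theorem 3.2). The gaps may be those of any $\varepsilon/2$-optimal pair. No smoothness, growth condition, or uniqueness is needed.
- *Optimality for every gap vector.* For uniform $p$ and an integer tail size $(1-\alpha)n\le1/(4\varepsilon^2)$, this bound cannot be improved beyond logarithms, even by an algorithm designed for one list of gaps (Theorem 4.1).
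- *Perturbed losses.* After independent shifts with densities at most $\rho$, any instance is solved with $\widetilde O((1+\rho)n+\varepsilon^{-2})$ calls (Theorem 5.1). For constant $\rho$ this is, up to logarithms, one pass over the scenarios plus the cost of risk-neutral stochastic approximation.

The method maintains a decision $x^k$ and a vector of *margins* $\sigma^k$, by which the losses can be raised with little effect on the CVaR.

> **Algorithm 1: gap-adaptive CVaR optimization.**
>
> Set $a=2^{-15}$, $\varepsilon_k=2^{1-k}$, and $\sigma^0=\mathbf 1$. For $k=0,1,\dots$, while $\varepsilon_k>\varepsilon$:
>
> *Step 1.* Set $\eta=a\varepsilon_k$, $\ \mu=12\eta/h(\sigma^k)$, and $\tau=a\sigma^k+\eta\mathbf 1$.
>
> *Step 2.* Compute an approximate solution $(x,\varsigma)$ of the smoothed subproblem (2.3), as specified in Section 3.1.
>
> *Step 3.* Set $x^{k+1}=(x+ax^k)/(1+a)$ and $\sigma^{k+1}=\varsigma/(1+a)$.
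>
> Return the last decision.

The current margins become tolerances $\tau_i$ in Step 2, and a scenario with a large tolerance needs few checks. The subproblem also rewards large new margins, which keeps the next outer iteration cheap.

### 1.4. Paper organization

Section 2 derives the components of the method, and Section 3 proves the upper bound. Section 4 gives the lower bound. Section 5 treats perturbed losses, and Section 6 concludes.

## 2. Algorithm derivation

We first define the complexity measure (Section 2.1) and the smoothed subproblem (Section 2.2). We then derive the dual and primal steps of the inner solver (Sections 2.3 and 2.4).

### 2.1. Margins and their price

Each $h_i$ is the reciprocal of a positive, increasing, concave function, so it is decreasing and convex. For $0<\theta\le1$ it satisfies

$$h_i(1)\le1,\qquad h_i(\theta s)\le\theta^{-2/3}h_i(s),\qquad \tfrac12h_i(s)\le-s\,h_i'(s)\le\tfrac23h_i(s).\tag{2.1}$$

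For $\sigma\ge0$, let $E(x,\sigma)=\mathsf{CVaR}_\alpha(F(x)+\sigma)-f^\star$. This function is nonnegative and jointly convex.

**Definition 2.1 (Margin complexity).**

$$H=\min\{h(\sigma):\ x\in\mathcal X,\ \sigma\in(0,1]^n,\ E(x,\sigma)\le\varepsilon\}.\tag{2.2}$$

**Lemma 2.2 (Gaps provide margins).** *If $t+\sum_ic_i(F_i(x)-t)_+\le f^\star+\varepsilon/2$, then the gaps of $(x,t)$ satisfy $H\le n+2\sum_ih_i(\Delta_i+\varepsilon)$.*

*Proof.* Take $\sigma_i=\min\{1,\Delta_i+\varepsilon/2\}$. Then $(F_i(x)+\sigma_i-t-\varepsilon/2)_+\le(F_i(x)-t)_+$. The threshold $t+\varepsilon/2$ in (1.1) therefore gives $E(x,\sigma)\le\varepsilon$. Now apply (2.1). ∎

### 2.2. Margin smoothing of CVaR

For $\mu>0$ and $\tau\in\mathbb R^n$, define

$$G^\tau(x)=\min_{\varsigma\in(0,1]^n}\big\{\mathsf{CVaR}_\alpha(F(x)+\varsigma-\tau)+\mu h(\varsigma)\big\},\qquad G^\star=\min_{x\in\mathcal X}G^0(x).\tag{2.3}$$

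The subproblem is to find $x$ with $G^\tau(x)\le G^\star+3\eta$. The tolerances appear only on the left of this inequality.

**Proposition 2.3 (Outer step).** *Suppose that $E(x^k,\sigma^k)\le\varepsilon_k$ and $\varepsilon_k>\varepsilon$. Let $\eta,\mu,\tau$ be as in Step 1.*

*(i) For all $x\in\mathcal X$, we have $G^\tau(x)\ge G^\star-\varepsilon_k$.*

*(ii) If $G^\tau(x)\le G^\star+3\eta$ and $\varsigma$ attains $G^\tau(x)$, then Step 3 gives*

$$E(x^{k+1},\sigma^{k+1})\le\varepsilon_{k+1},\qquad h(\sigma^{k+1})\le\tfrac23h(\sigma^k)+2^{11}H.$$

*Proof.* Take any $x\in\mathcal X$, let $\varsigma$ attain $G^\tau(x)$, and let $(x^+,\sigma^+)$ be the result of Step 3. Convexity of the losses gives

$$(1+a)\big(F(x^+)+\sigma^+\big)\le\big(F(x)+\varsigma-\tau\big)+\eta\mathbf 1+a\big(F(x^k)+\sigma^k\big).$$

Applying CVaR and using $a\varepsilon_k=\eta$, we obtain

$$(1+a)E(x^+,\sigma^+)+\mu h(\varsigma)\le G^\tau(x)-f^\star+2\eta.\tag{2.4}$$

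Next let $x^\star$ minimize $f$, and suppose that $E(x',\sigma')\le\varepsilon_k$ with $\sigma'\in(0,1]^n$. Testing $G^\star$ at $(1-a)(x^\star,0)+a(x',\sigma')$ gives

$$G^\star\le f^\star+\eta+2^{10}\mu h(\sigma').\tag{2.5}$$

For $(x',\sigma')=(x^k,\sigma^k)$, the last term is $\frac38\varepsilon_k$. The left side of (2.4) is nonnegative, so

$$G^\tau(x)\ge f^\star-2\eta\ge G^\star-3\eta-\tfrac38\varepsilon_k.$$

This proves (i).

Under the hypothesis of (ii), the right side of (2.4) is at most $6\eta+2^{10}\mu h(\sigma')$. The choice $(x^k,\sigma^k)$ gives $E(x^+,\sigma^+)\le6\eta+\frac38\varepsilon_k\le\varepsilon_k/2$. The minimizer in (2.2) gives

$$h(\varsigma)\le6\eta/\mu+2^{10}H=\tfrac12h(\sigma^k)+2^{10}H.$$

Finally, $h(\sigma^+)\le(1+a)h(\varsigma)$ by (2.1). ∎

The subproblem separates over scenarios once the threshold is treated as a variable. Write $y=(x,t)$ and $r_i(y)=F_i(x)-t$, and set

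$$\chi_i(w)=\min_{0<s\le1}\{ws+\mu h_i(s)\},\qquad \phi_i(r)=\max_{0\le w\le c_i}\{wr+\chi_i(w)\}.$$

Each $\chi_i$ is concave and $1$-Lipschitz. By the minimax theorem, $\phi_i(r)=\min_{0<s\le1}\{c_i(r+s)_++\mu h_i(s)\}$. Hence

$$G^\tau(x)=\min_{t\in\mathbb R}\Big\{t+\sum_i\phi_i\big(r_i(x,t)-\tau_i\big)\Big\}.\tag{2.6}$$

Let $t^0=t(F(x^0))$. For every $x\in\mathcal X$ and $\varsigma\in(0,1]^n$, the entries of $F(x)+\varsigma-F(x^0)$ lie in $[-1,2]$. Thus $G^\star$ is attained in (2.6), with $\tau=0$, at some $y^\star\in\mathcal X\times[t^0-1,t^0+2]$. We work on the slightly larger set $\mathcal Y=\mathcal X\times[t^0-1,t^0+3]$ and put $y^0=(x^0,t^0)$.

### 2.3. Bregman proximal step for one scenario

Fix a scenario and drop its index. For $q\in(0,c)$ and a step size $\gamma>0$, define

$$D(w,q)=w\ln\frac wq+(c-w)\ln\frac{c-w}{c-q},\qquad P(q,r)=\operatorname*{arg\,max}_{0\le w\le c}\Big\{wr+\chi(w)-\frac{D(w,q)}\gamma\Big\}.$$

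The maximizer is unique. It lies in $(0,c)$ because $\chi$ is Lipschitz. Part (i) below is the analogue of [4, Lemma 4].

**Proposition 2.4 (Periodic dual updates).**

*(i) $|\ln P(q,r)-\ln P(q,r')|\le\gamma|r-r'|$.*

*(ii) $(w-q)^2\le cD(w,q)/2$ and $q\le2w+2D(w,q)$.*

*(iii) Let $y_1,\dots,y_N\in\mathcal Y$ have average $\bar y$, and split the sequence into $\lambda$ consecutive periods of equal length. Let $\ell\ge1$, $\tau\in(0,1]$, and $\gamma=\ell/(\tau\lambda)$. Start with $q=ce^{-\ell}$. After each period, replace $q$ by $P(q,r(\tilde y))$, where $\tilde y$ is the average over that period. Let $q_s$ be the value of $q$ at time $s$, and put $w_s=P(q_s,r(y_s))$. Then*

$$\frac1N\sum_{s=1}^N\Big[w_sr(y_s)+\chi(w_s)-\frac{D(w_s,q_s)}\gamma\Big]\ \ge\ \phi\big(r(\bar y)-\tau\big)-2e^{-\ell}.$$

*Proof.* (i) The point $w=P(q,r)$ satisfies

$$\ln\frac w{c-w}=\ln\frac q{c-q}+\gamma\big(r+\chi'(w)\big)$$

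for a supergradient $\chi'(w)$. If $w>w'=P(q,r')$, then $\chi'(w)\le\chi'(w')$. Therefore $\ln\frac w{w'}\le\ln\frac w{c-w}-\ln\frac{w'}{c-w'}\le\gamma(r-r')$.

(ii) The first bound is Pinsker's inequality. The second follows from the Hellinger bound $D(w,q)\ge(\sqrt w-\sqrt q)^2$.

(iii) Fix a period, with current weight $q$ and next weight $q^+$. Let $\Lambda(r)$ be the maximum value in the definition of $P(q,r)$. It is convex and nondecreasing in $r$. The bracket equals $\Lambda(r(y_s))$, so its average over the period is at least $\Lambda(r(\tilde y))$. The optimality condition above and the three-point identity [6] give, for every $v\in[0,c]$,

$$\Lambda(r(\tilde y))\ge v\,r(\tilde y)+\chi(v)-\frac{D(v,q)-D(v,q^+)}\gamma.$$

Average over the periods, telescope, and use convexity of $r$. The left side of the claim is then at least

$$v\,r(\bar y)+\chi(v)-\frac\tau\ell D(v,ce^{-\ell}).$$

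Since $D(v,ce^{-\ell})\le v\ell+2e^{-\ell}$, maximizing over $v$ completes the proof. ∎

### 2.4. A subgradient step with small quadratic variation

By Proposition 2.4(i), an old loss value determines the current weight up to a constant factor until the iterate has moved a distance of order $1/\gamma$. We need a primal method that makes few such moves, at every distance simultaneously.

Let $N=2^{\ell-1}$. For each level $j=0,\dots,\ell-1$, split $\{1,\dots,N\}$ into consecutive blocks of length $2^j$. Time $s$ lies in block $b_j(s)=\lceil s/2^j\rceil$. Let $\bar z_{j,b}$ be the average of the points $z_s$ over block $b$ of level $j$, with $\bar z_{j,0}=y^0$. For $\beta>0$ and $W=\sum_j2^{-j}$, define

$$y_s=\frac1W\sum_{j=0}^{\ell-1}2^{-j}\,\bar z_{j,b_j(s)-1},\qquad z_s=\operatorname{proj}_{\mathcal Y}\Big(y_s-\frac\beta{NW}\,g_s\Big).\tag{2.7}$$

The point $y_s$ lies in $\mathcal Y$ and depends only on $g_1,\dots,g_{s-1}$. Put

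$$V=\sum_{j}\sum_{b\ge1}\|\bar z_{j,b}-\bar z_{j,b-1}\|^2,\qquad S=\frac\beta{N^2}\sum_s\|g_s\|^2.$$

**Lemma 2.5 (Regret and variation).** *For any vectors $g_s$, any $u\in\mathcal Y$, and any times $s_0<s_1<\dots$ in $\{1,\dots,N\}$,*

$$\frac1N\sum_s\langle g_s,y_s-u\rangle+\frac V{2\beta}\le\frac{\ell\|u-y^0\|^2}{2\beta}+S,\tag{2.8}$$

$$\sum_l\|y_{s_l}-y_{s_{l-1}}\|^2\le6\ell V+6\beta S.\tag{2.9}$$

The proof is in Appendix A.

## 3. Convergence analysis

We specify the inner solver, bound its error and number of calls, and then analyze the outer iteration.

### 3.1. Complete algorithm

Let $0<\eta\le1/4$, $\mu>0$, and $\tau\in[\eta,1]^n$. Let $\ell$ be the smallest positive integer for which $N=2^{\ell-1}\ge100\,\ell^2n^2/\eta^2$. Then $3\le\ell=O(\log(n/\eta))$. Set

$$\beta=\frac{5\ell}\eta,\qquad M=\frac{16\beta\ell}\eta,\qquad T_i=\min\Big\{\tau_i^{-2/3},\sqrt{\frac{c_i}{\eta\tau_i}}\Big\},\qquad\gamma_i=\frac\ell{\tau_i\lambda_i},$$

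where $\lambda_i$ is the smallest power of two that is at least $\max\{1,T_i\}$. Call scenario $i$ *tracked* if $T_i=\tau_i^{-2/3}$, and *untracked* otherwise. These choices give

$$\gamma_i\le\frac\ell\eta\ \ \text{(all $i$)},\qquad\gamma_i^2\le\ell^2T_i\ \ \text{(tracked)},\qquad4\beta c_i\gamma_i\le20\ell^2T_i\ \ \text{(untracked)}.\tag{3.1}$$

The two exponents come from two ways of noticing that a weight has changed. Rechecking scenario $i$ after every move of length about $1/\gamma_i$ will cost about $\gamma_i^2$ calls. Checking it at random will cost about $c_i\gamma_i/\eta$ calls. The value $T_i$ balances the cheaper of these against the $\lambda_i$ dual updates.

> **Algorithm 2: subproblem solver.**
>
> Evaluate $F(x^0)$ and compute $t^0$. Set $q_i=c_ie^{-\ell}$. For $s=1,\dots,N$:
>
> *Step 1.* Form $y_s$ by (2.7). For each tracked $i$, if $s=1$ or $\|y_s-\hat y_i\|^2>1/(2\gamma_i^2)$, set $\hat y_i=y_s$ and evaluate $r_i(\hat y_i)$.
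>
> *Step 2.* Set the sampling rates
> $$\nu_{i,s}=M\,P_i(q_i,r_i(\hat y_i))\ \ \text{(tracked)},\qquad\nu_{i,s}=Mq_i+4\beta c_i\gamma_i\ \ \text{(untracked)}.$$
> Put each $i$ into a block $\mathcal B_s$ independently with probability $\nu_{i,s}/N$.
>
> *Step 3.* Call each $i\in\mathcal B_s$ at $y_s$ and compute $w_{i,s}=P_i(q_i,r_i(y_s))$. Form $z_s$ by (2.7), using
> $$g_s=(0,1)+\sum_{i\in\mathcal B_s}\frac N{\nu_{i,s}}\,w_{i,s}\nabla r_i(y_s).$$
>
> *Step 4.* For each $i$ such that $N/\lambda_i$ divides $s$, evaluate $r_i$ at the average $\tilde y$ of the last $N/\lambda_i$ points $y_{s'}$. Replace $q_i$ by $P_i(q_i,r_i(\tilde y))$.
>
> Return the decision part $\bar x$ of $\bar y=\frac1N\sum_sy_s$.

Here $\nabla r_i=(\nabla F_i,-1)$. Since $T_i\le\eta^{-2/3}$, we have $0<\nu_{i,s}\le100\ell^2/\eta^2\le N$, and $\lambda_i$ divides $N$. The algorithm is therefore well defined.

Step 2 of Algorithm 1 is carried out as follows. Let $K=1/a$ and $\bar k=\lceil\log_2(2/\varepsilon)\rceil$. Run Algorithm 2 independently $\lceil2(K+3)\ln(\bar k/\delta)\rceil$ times. If the number of calls in a run would exceed $2(K+3)$ times the bound (3.2) below, stop that run and let it return $x^0$. Evaluate $G^\tau$ at each returned point, using $n$ calls per point. Keep the best point and its minimizer $\varsigma$ in (2.3).

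### 3.2. Subproblem convergence

**Theorem 3.1 (Subproblem convergence).** *Suppose that $G^\tau\ge G^\star-K\eta$ on $\mathcal X$, where $K\ge1$ and $K\eta\le2$. Then Algorithm 2 satisfies $\mathbb E\,G^\tau(\bar x)\le G^\star+2\eta$. For an absolute constant $C_0$, its expected number of calls is at most*

$$C_0K\ell^4\Big(n+\eta^{-2}+\sum_iT_i\Big).\tag{3.2}$$

*Proof.* Let $q_{i,s}$ be the stored weight at the start of time $s$. Define $w_{i,s}=P_i(q_{i,s},r_i(y_s))$ for every $i$, whether or not $i$ is sampled. These quantities are determined before $\mathcal B_s$ is drawn. Write $D_{i,s}=D_i(w_{i,s},q_{i,s})$, and set

$$\Gamma=\mathbb E\,G^\tau(\bar x)-G^\star,\qquad A=\frac1N\,\mathbb E\sum_{s,i}w_{i,s},\qquad\bar D=\frac1N\,\mathbb E\sum_{s,i}\frac{D_{i,s}}{\gamma_i}.$$

*Step 1: second moments.* Drop the indices for a moment. For a tracked scenario, $|r(y_s)-r(\hat y)|\le1/\gamma$, since $r$ is $\sqrt2$-Lipschitz. Proposition 2.4(i) gives

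$$Mw/3\le\nu\le3Mw.\tag{3.3}$$

For an untracked scenario, the Cauchy–Schwarz inequality and Proposition 2.4(ii) give

$$\frac{w^2}\nu\le\frac qM+\frac{(w-q)^2}{4\beta c\gamma}\le\frac{2w}M+\frac{2D}M+\frac D{8\beta\gamma}.$$

By (3.1), $2/M\le1/(8\beta\gamma)$. In both cases, therefore, $w^2/\nu\le3w/M+D/(4\beta\gamma)$.

The conditional mean of $g_s$ has squared norm at most $2n^2$. Its conditional variance is at most $2N\sum_iw_{i,s}^2/\nu_{i,s}$. Hence

$$\mathbb ES\le\frac{2\beta n^2}N+\frac{6\beta}MA+\frac{\bar D}2\le\frac\eta4+\frac\eta8A+\frac{\bar D}2.\tag{3.4}$$

*Step 2: a primal–dual inequality.* Define the convex function

$$\mathcal L_s(y)=t+\sum_i\big[w_{i,s}r_i(y)+\chi_i(w_{i,s})\big].$$

The conditional mean of $g_s$ is a subgradient of $\mathcal L_s$ at $y_s$. Summing Proposition 2.4(iii) over $i$ and using (2.6), we find

$$\frac1N\,\mathbb E\sum_s\mathcal L_s(y_s)\ge\mathbb E\,G^\tau(\bar x)+\bar D-2ne^{-\ell}.$$

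The choice of $\ell$ ensures $2ne^{-\ell}\le\eta/4$.

For $\theta\in\{0,1\}$, the point $u=y^\star+(0,\theta)$ lies in $\mathcal Y$ and satisfies $\|u-y^0\|^2\le10$. The definition of $\phi_i$ gives

$$\mathcal L_s(u)\le G^\star+\theta\Big(1-\sum_iw_{i,s}\Big).$$

Take expectations in (2.8), apply the subgradient inequality, and insert these two bounds and (3.4). The result is

$$\Gamma+\frac{\bar D}2+\frac{\mathbb EV}{2\beta}+\theta(A-1)\le\frac{3\eta}2+\frac\eta8A.$$

By hypothesis, $\Gamma\ge-K\eta\ge-2$. The choice $\theta=1$ thus gives $A\le4$. The choice $\theta=0$, together with (3.4), now gives

$$\Gamma\le2\eta,\qquad\bar D\le2(K+2)\eta,\qquad\mathbb EV\le10(K+2)\ell,\qquad\mathbb ES\le(K+3)\eta.\tag{3.5}$$

*Step 3: counting calls.* Initialization and the dual updates use $n+\sum_i\lambda_i\le3n+2\sum_iT_i$ calls.

By (2.9), a tracked scenario is rechecked at most $1+12\gamma_i^2(\ell V+\beta S)$ times. By (3.1) and (3.5), this has expectation $1+O(K\ell^4T_i)$.

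Finally, (3.3), Proposition 2.4(ii), and (3.1) bound the expected total size of the sampled blocks:

$$\frac1N\,\mathbb E\sum_{s,i}\nu_{i,s}\le M\Big(3A+\frac{2\ell}\eta\bar D\Big)+20\ell^2\sum_iT_i=O\Big(\frac{K\ell^3}{\eta^2}+\ell^2\sum_iT_i\Big).$$

Adding the three counts proves (3.2). ∎

### 3.3. Convergence of the outer iteration

**Theorem 3.2 (Gap-dependent complexity).** *With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-minimizer of $f$ after*

$$O\Big(\big(n+\varepsilon^{-2}+H\big)\,\log^5\frac n\varepsilon\,\log\frac{\log(1/\varepsilon)}\delta\Big)$$

*calls. In particular, for the gaps of any $\varepsilon/2$-optimal pair, the number of calls is*

$$\widetilde O\Big(n+\varepsilon^{-2}+\sum_ih_i(\Delta_i+\varepsilon)\Big).$$

*Proof.* Initially $E(x^0,\mathbf 1)\le2=\varepsilon_0$ and $h(\mathbf 1)\le n$. Suppose that $E(x^k,\sigma^k)\le\varepsilon_k$. By Proposition 2.3(i), Theorem 3.1 applies with $K=1/a$.

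For a run without a call limit, the variable $G^\tau(\bar x)-G^\star+K\eta$ is nonnegative and has mean at most $(K+2)\eta$. By Markov's inequality, $G^\tau(\bar x)\le G^\star+3\eta$ with probability at least $1/(K+3)$. The run exceeds the call limit with probability at most $1/(2(K+3))$. Each run therefore succeeds with probability at least $1/(2(K+3))$, and all runs of this iteration fail with probability at most $\delta/\bar k$.

With probability at least $1-\delta$, Proposition 2.3(ii) thus applies at all $\bar k$ iterations. Induction gives

$$E(x^k,\sigma^k)\le\varepsilon_k,\qquad h(\sigma^k)\le n+3\cdot2^{11}H.$$

The first inequality shows that the output is $\varepsilon$-optimal. At iteration $k$ we have $\eta\ge a\varepsilon$ and $\tau\ge a\sigma^k$, so $T_i\le(2/a)h_i(\sigma_i^k)$. Each run therefore costs $O(\ell^4(n+\varepsilon^{-2}+H))$ calls. Summing over runs and iterations proves the first bound, and Lemma 2.2 gives the second. ∎

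Since $h_i(\Delta_i+\varepsilon)\le\varepsilon^{-2/3}$, this bound never exceeds that of [4] by more than logarithmic factors. A mild spread of the losses removes the factor $\varepsilon^{-2/3}$ altogether.

**Corollary 3.3 (Spread-out losses).** *Let $p$ be uniform and let $N_\alpha=(1-\alpha)n$ be an integer. Suppose that some $\varepsilon/2$-optimal pair satisfies*

$$\#\{i:\Delta_i\le s\}\le N_\alpha+\kappa ns^{2/3}\qquad\text{for all }s\ge\varepsilon.$$

*Then the bound of Theorem 3.2 is $\widetilde O((1+\kappa)n+\varepsilon^{-2})$.*

*Proof.* The $N_\alpha$ smallest gaps contribute at most $\sqrt{N_\alpha}/\varepsilon\le n+\varepsilon^{-2}$ to the sum. The $(N_\alpha+j)$th smallest gap $\Delta$ satisfies $(\Delta+\varepsilon)^{-2/3}\le\kappa n/j$. Sum over $j$. ∎

## 4. A lower bound for every gap vector

In this section $p$ is uniform and $N_\alpha=(1-\alpha)n$ is an integer, so $f$ is the average of the $N_\alpha$ largest losses. Every optimal pair has at least $N_\alpha$ zero gaps. Given $\Delta\in[0,\infty)^n$ with at least that many zeros, let $\mathcal C(\Delta)$ be the class of instances on Euclidean unit balls, of any dimension, that have an optimal pair whose gaps are a permutation of $\Delta$.

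**Theorem 4.1 (Lower bound).** *Let $N_\alpha\le1/(4\varepsilon^2)$. Suppose that a randomized algorithm makes at most $Q$ calls and returns an $\varepsilon$-minimizer with probability at least $2/3$ on every instance in $\mathcal C(\Delta)$. Then*

$$Q=\Omega\Big(n+\varepsilon^{-2}+\frac1{1+\ln n}\sum_ih_i(\Delta_i+\varepsilon)\Big).$$

*Proof.* Assume $\Delta_1\le\dots\le\Delta_n$. We prove the three terms separately, using random instances.

A *hidden vector* is uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ in its own block of $d_0$ coordinates and zero elsewhere. Distinct hidden vectors are independent and orthonormal. If $\|x\|\le1$ and $x$ is independent of a hidden vector $v$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle v,x\rangle|\ge\zeta/2\big)\le2e^{-d_0\zeta^2/8}.\tag{4.1}$$

We take $d_0$ so large that each union bound over these events is at most $0.01$.

*Step 1: the term $\varepsilon^{-2}$.* This is the classical construction [15]. Let $T=\lfloor1/(16\varepsilon^2)\rfloor$ and $\zeta=\varepsilon/T$. With hidden vectors $v_j$, put

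$$\Phi(x)=\max_{j\le T}\{\langle v_j,x\rangle-j\zeta\}.$$

Its minimum $\Phi^\star\le-T^{-1/2}\le-4\varepsilon$ does not depend on the vectors. Take $F_i=\Phi$ for $i\le N_\alpha$ and $F_i\equiv\Phi^\star-\Delta_i$ otherwise. This instance is in $\mathcal C(\Delta)$, and $f=\Phi$.

Suppose $Q<T$. Answer call $s$ with the maximum truncated to $j\le s$, and count the output as query $Q+1$. Query $s$ is then independent of $v_s,\dots,v_T$. By (4.1), with probability at least $0.99$, every query has inner product of absolute value less than $\zeta/2$ with each of these vectors. On that event all truncated answers are correct, and the output has value greater than $-2\varepsilon$. Hence $Q\ge T$.

*Step 2: the term $n$.* Let $\pi$ be a uniform permutation and $I=\{i:\pi(i)\le N_\alpha\}$. With independent uniform signs $\omega_i$, define on the unit ball of $\mathbb R^n$

$$F_i(x)=\max\{\omega_ix_i,-N_\alpha^{-1/2}\}\quad(i\in I),\qquad F_i\equiv-N_\alpha^{-1/2}-\Delta_{\pi(i)}\quad(i\notin I).$$

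This instance is in $\mathcal C(\Delta)$. It has $f^\star=-N_\alpha^{-1/2}$ and $f(x)\ge N_\alpha^{-1}\sum_{i\in I}\omega_ix_i$.

If $Q\le n/40$, the expected number of called members of $I$ is at most $N_\alpha/40$. With probability at least $0.9$ there are fewer than $N_\alpha/4$ of them, and they contribute more than $-\frac12N_\alpha^{-1/2}$ to this lower bound at the output. By symmetry of the unseen signs, the remaining contribution is nonnegative with conditional probability at least $1/2$. The error thus exceeds $\frac12N_\alpha^{-1/2}\ge\varepsilon$ with probability at least $0.45$. Hence $Q>n/40$.

*Step 3: parameters for the gap term.* Choose $n_1$ maximizing $j\,h_j(\Delta_j+\varepsilon)$ over $j$, and put

$$\bar\Delta=\Delta_{n_1}+\varepsilon,\qquad U=\min\{\bar\Delta^{-2/3},(N_\alpha\varepsilon\bar\Delta)^{-1/2}\}.$$

Then $\sum_ih_i(\Delta_i+\varepsilon)\le(1+\ln n)\,n_1U$, so it suffices to show $Q=\Omega(n_1U)$.

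Let $T=\lfloor U/16\rfloor$. If $T=0$, Step 2 suffices. Otherwise $T\ge U/32$, and we set

$$m=\lceil64N_\alpha^2\varepsilon^2T\rceil,\qquad b=(mT)^{-1/2},\qquad\zeta=b/(4T).$$

The definition of $U$ gives $mT^3\bar\Delta^2\le16^{-3}+64\cdot16^{-4}<1/256$, and hence

$$T\bar\Delta\le b/16.\tag{4.2}$$

If $n_1<2N_\alpha$, then $n_1U\le2\sqrt{N_\alpha}/\varepsilon\le\varepsilon^{-2}$. If $n_1<4mT$, then $n_1U\le128mT^2\le\varepsilon^{-2}$. Step 1 covers both cases. In the remaining case, $\{N_\alpha+1,\dots,n_1\}$ contains $m$ disjoint groups of size

$$R=\lfloor(n_1-N_\alpha)/m\rfloor\ge\max\{2T,\ n_1/(4m)\}.$$

*Step 4: the instance.* In group $l$, place a chain of $T$ *links* $(l,1),\dots,(l,T)$ at uniformly random distinct positions, independently across groups. Give each link a hidden vector $v_{l,j}$. If link $(l,j)$ is at position $i$, set

$$F_i(x)=\tfrac12\big(\langle v_{l,j-1},x\rangle-\langle v_{l,j},x\rangle-\zeta\big)_+-\Delta_i,$$

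where $\langle v_{l,0},x\rangle$ stands for $b$. At all other positions set $F_i\equiv-\Delta_i$.

The first $N_\alpha$ losses vanish identically, so $f\ge0$. At the unit vector $x^\star=b\sum_{l,j}v_{l,j}$ we have $F_i(x^\star)=-\Delta_i$ for every $i$. Thus $(x^\star,0)$ is an optimal pair, and the instance is in $\mathcal C(\Delta)$.

Suppose that $\langle v_{l,T},x\rangle<\zeta/2$. By telescoping and (4.2), the losses in chain $l$ sum to at least

$$\tfrac12(b-\zeta/2-T\zeta)-T\bar\Delta\ge b/4.$$

Because $N_\alpha$ losses vanish, $f(x)$ is at least the sum of the positive parts of the link losses divided by $\max\{N_\alpha,mT\}$. If the supposition holds for more than $m/2$ chains, then

$$f(x)>\min\Big\{\frac{mb}{8N_\alpha},\frac b{8T}\Big\}\ge\varepsilon.\tag{4.3}$$

*Step 5: finding the links is slow.* A link is *open* once all earlier links of its chain have been found. It is *found* when it is called while open. Consider the modified oracle that answers $(-\Delta_i,0)$ at links that are not open and answers truthfully elsewhere.

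Its answers do not involve the vectors of unfound links. Conditionally on the past, these vectors therefore keep their original distribution. By (4.1), with probability at least $0.99$, every query and the output have inner product of absolute value less than $\zeta/2$ with every vector unfound at that time. On this event the modified oracle agrees with the true one, since a link that is not open involves two unfound vectors.

Call a link *lucky* if it is found within the first $R/16$ calls to its group after it opens. Condition on the algorithm's randomness, all vectors, the positions in other chains, and the positions of earlier links in this chain. Until the link is found, the modified run coincides with the run in which it always answers as a constant. That run specifies at most $R/16$ positions that would make the link lucky. The link's position is uniform among at least $R/2$ possibilities, so it is lucky with probability at most $1/8$.

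By Markov's inequality, fewer than $3mT/8$ links are lucky with probability at least $2/3$. Every other found link uses more than $R/16$ calls, and these sets of calls are disjoint. If $Q\le mTR/128$, there are at most $mT/8$ such links.

In that case, with probability at least $0.65$, fewer than $mT/2$ links are found and the two oracles agree. More than half of the chains then have an unfound last link, so (4.3) holds at the output. Therefore $Q>mTR/128\ge2^{-14}n_1U$. ∎

**Remark 4.2 (The critical exponent).** The exponent $2/3$ in Corollary 3.3 cannot be lowered. Take $N_\alpha=1$ and $\Delta_j=((j-1)/n)^{1/\theta}$ with $0<\theta<2/3$. At most $1+ns^\theta$ gaps are at most $s$, yet Theorem 4.1 requires $\widetilde\Omega(n\varepsilon^{\theta-2/3})$ calls.

**Remark 4.3 (Larger tails).** If $N_\alpha>1/(4\varepsilon^2)$, then $((1-\alpha)\varepsilon^2)^{-1}<4n$. For bounded losses, sampling from $p$ then already costs $O(n)$ calls [13], whatever the gaps.

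## 5. Randomly perturbed losses

Gaps are measured at a near-optimal decision, and optimization can itself push many losses to the threshold. Noise in the data therefore does not immediately give the hypothesis of Corollary 3.3. A uniform convergence argument over $\mathcal X$ is also unavailable in high dimension [17]. The next theorem bounds $H$ without either.

**Theorem 5.1 (Smoothed complexity).** *Let $\bar F_1,\dots,\bar F_n$ be arbitrary losses as in Section 1.2. Let $F_i=\bar F_i+\xi_i$, where the $\xi_i$ are independent real random variables with densities at most $\rho$. Put $L=\ln(2n/\delta)$. With probability at least $1-\delta$, simultaneously for all $p$, $\alpha$, and $\varepsilon$,*

$$H=O\Big(n+n\rho^{2/3}+L^2\Big(\frac{n\rho}\varepsilon\Big)^{2/3}+\frac{L^2}{\varepsilon^2}\Big).$$

*Consequently, for each $p$, $\alpha$, and $\varepsilon$, with probability at least $1-2\delta$, Algorithm 1 finds an $\varepsilon$-minimizer of the perturbed problem with $\widetilde O((1+\rho)n+\varepsilon^{-2})$ calls.*

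*Proof.* We show that the noise forces the weights of every near-optimal dual distribution to decay quickly, apart from those near their upper bounds. We then convert this decay into margins.

*Step 1: a small set of candidate decisions.* This is a compression argument in the spirit of [14]. For a sequence $(i_1,\dots,i_m)$ of indices, let

$$x_1=x^0,\qquad x_{s+1}=\operatorname{proj}_{\mathcal X}\big(x_s-m^{-1/2}\nabla\bar F_{i_s}(x_s)\big).$$

Let $\mathcal N_m$ be the set of all resulting averages of $x_1,\dots,x_m$. It has at most $n^m$ elements and does not depend on $\xi$, $p$, or $\alpha$.

For fixed $\xi$, $p$, and $\alpha$, draw $i_s$ from a distribution in $\mathcal Q$ attaining $\mathsf{CVaR}_\alpha(F(x_s))$. The recursion is then the projected stochastic subgradient method for $f$, whose average has expected error at most $m^{-1/2}$. Thus $\mathcal N_m$ always contains an $m^{-1/2}$-minimizer.

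*Step 2: the losses are spread out at every candidate.* For each integer $j\ge4L$, put

$$m_j=\Big\lfloor\frac j{2L}\Big\rfloor\ge\frac j{4L},\qquad\omega_j=\frac j{e^2n\rho}.$$

Fix $x$. If a closed interval of length $\omega_j$ contains more than $j$ of the values $F_i(x)$, then $j$ values lie within $\omega_j$ above another one. This has probability at most $n\binom nj(\rho\omega_j)^j\le ne^{-j}$.

Since $|\mathcal N_{m_j}|\le e^{j/2}$, the probability that this happens for some $j\ge4L$ and some $x\in\mathcal N_{m_j}$ is at most $\sum_{j\ge4L}ne^{-j/2}\le\delta$. From now on assume that it does not happen.

*Step 3: decay of dual weights.* Let $q\in\mathcal Q$ satisfy

$$\min_{x\in\mathcal X}\langle q,F(x)\rangle\ge f^\star-\varepsilon.\tag{5.1}$$

Let $I=\{i:q_i\le c_i/2\}$, and sort the weights indexed by $I$ as $q_{(1)}\ge q_{(2)}\ge\cdots$. For $4L\le j\le|I|/2$, choose $x\in\mathcal N_{m_j}$ with $f(x)\le f^\star+2\sqrt{L/j}$. Put $r_i=F_i(x)-t(F(x))$. Each term $c_i(r_i)_+-q_ir_i$ is nonnegative, and it is at least $q_i|r_i|$ for $i\in I$. Therefore

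$$\sum_{i\in I}q_i|r_i|\le\sum_i\big[c_i(r_i)_+-q_ir_i\big]=f(x)-\langle q,F(x)\rangle\le2\sqrt{L/j}+\varepsilon.$$

By Step 2, at least $j$ of the $2j$ heaviest indices in $I$ have $|r_i|>\omega_j/2$. Hence

$$q_{(2j)}\le2e^2n\rho\,\big(2\sqrt L\,j^{-5/2}+\varepsilon j^{-2}\big).$$

Bound the first $O(L)$ weights by one and sum the rest. This gives

$$\sum_{i\in I}q_i^{2/5}=O\big(L+(n\rho)^{2/5}L^{6/5}+(n\rho\varepsilon)^{2/5}n^{1/5}\big).\tag{5.2}$$

*Step 4: choosing margins.* For $\mu>0$, minimize $\mathsf{CVaR}_\alpha(F(x)+\sigma)+\mu h(\sigma)$ over $x\in\mathcal X$ and $\sigma\in(0,\infty)^n$. A minimizer exists, because $p\in\mathcal Q$ is positive and $h_i(s)\to\infty$ as $s\downarrow0$. By the minimax theorem, it extends to a saddle point $(x,\sigma;q)$ with $q\in\mathcal Q$.

At this saddle point, $q$ attains the CVaR of $F(x)+\sigma$, the decision $x$ minimizes $\langle q,F(\cdot)\rangle$, and $q_i=-\mu h_i'(\sigma_i)$. Write $B(\mu)=h(\sigma)$. By (2.1),

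$$\langle q,F(x)\rangle\le f^\star\le\mathsf{CVaR}_\alpha(F(x)+\sigma)=\langle q,F(x)\rangle+\langle q,\sigma\rangle,\qquad\langle q,\sigma\rangle\le\mu B(\mu).\tag{5.3}$$

Comparing the minimizers for two values of $\mu$ shows that $B$ is nonincreasing. Also, $\mu B(\mu)\le s+\mu h(s\mathbf 1)$ for every $s>0$, so $\mu B(\mu)\to0$ as $\mu\downarrow0$. For large $\mu$ we have $\mu B(\mu)>\varepsilon$. Indeed, $\mu B(\mu)\le\varepsilon$ forces some $\sigma_i\le\varepsilon$ by (5.3), and hence $B(\mu)\ge\min_ih_i(\varepsilon)$.

We can therefore choose $\mu$ with

$$\mu B(\mu)\le\varepsilon<2\mu B(2\mu)\le2\mu B(\mu).$$

Fix this $\mu$ and write $B=B(\mu)$. By (5.3), $q$ satisfies (5.1) and $E(x,\sigma)\le\varepsilon$. Truncating $\sigma$ at one gives $H\le B+n$.

*Step 5: bounding the price.* Abbreviate $h_i=h_i(\sigma_i)$. By (2.1) and the choice of $\mu$,

$$q_i\sigma_i\ge\frac{\mu h_i}2\ge\frac{\varepsilon h_i}{4B}.$$

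For $i\in I$, combine this with $h_i^{3/2}\le1/\sigma_i$ to get $h_i^{5/2}\le4Bq_i/\varepsilon$. For $i\notin I$, combine it with $h_i^2\le c_i/(\varepsilon\sigma_i)\le2q_i/(\varepsilon\sigma_i)$ to get $h_i^3\le8Bq_i^2/\varepsilon^2$. Since $\sum_iq_i^{2/3}\le n^{1/3}$, summation yields

$$B\le\Big(\frac{4B}\varepsilon\Big)^{2/5}\sum_{i\in I}q_i^{2/5}+2\Big(\frac{Bn}{\varepsilon^2}\Big)^{1/3}.$$

One of the two terms is at least $B/2$. Solving for $B$ in each case and using (5.2) gives

$$B=O\Big(\frac{L^{5/3}}{\varepsilon^{2/3}}+L^2\Big(\frac{n\rho}\varepsilon\Big)^{2/3}+n\rho^{2/3}+\frac{\sqrt n}\varepsilon\Big).$$

This proves the bound on $H$, since $\sqrt n/\varepsilon\le n+\varepsilon^{-2}$. Young's inequality gives $(n\rho/\varepsilon)^{2/3}\le n\rho+\varepsilon^{-2}$, so the last assertion follows from Theorem 3.2. ∎

**Remark 5.2 (Optimality).** For shifts uniform on $[0,1]$, the rate $n+\varepsilon^{-2}$ is optimal up to logarithms in the parameter range of Theorem 4.1. Lower the constant losses in Steps 1 and 2 of its proof by two. The shifts then leave the tail unchanged and alter $f$ only by a constant, so both arguments still apply.

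## 6. Conclusion

The saving that Asness et al. [2] observed for non-tail scenarios can be guaranteed and quantified. Beyond one pass and the risk-neutral cost $\varepsilon^{-2}$, a scenario with gap $\Delta_i$ adds $h_i(\Delta_i+\varepsilon)$ to the total number of evaluations, up to logarithms. One method attains this total without knowing the gaps, and in the setting of Theorem 4.1 no method can do better for any gap vector. After independent shifts of bounded density, the total is $\widetilde O(n+\varepsilon^{-2})$ at every confidence level.

These results count oracle calls. The inner solver takes polynomially many steps, most of which make no call, and we have not optimized its constants or logarithms. It remains open to find the matching lower bound for nonuniform probabilities, the sharp dependence on $\rho$ for weak noise, and the corresponding prices for smooth losses.

## Appendix A. Proof of Lemma 2.5

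*Step 1: regret.* Write $a_{j,s}=\bar z_{j,b_j(s)-1}$. The optimality condition for the projection in (2.7) gives

$$\frac\beta N\langle g_s,z_s-u\rangle\le\sum_j2^{-j}\langle z_s-a_{j,s},u-z_s\rangle=\sum_j\frac{2^{-j}}2\big(\|u-a_{j,s}\|^2-\|u-z_s\|^2-\|z_s-a_{j,s}\|^2\big).$$

Let $d_{j,b}=\|\bar z_{j,b}-\bar z_{j,b-1}\|$. By Jensen's inequality, the level-$j$ terms summed over block $b$ are at most

$$\tfrac12\big(\|u-\bar z_{j,b-1}\|^2-\|u-\bar z_{j,b}\|^2-d_{j,b}^2\big).$$

Summing over all blocks and levels gives at most $\frac12(\ell\|u-y^0\|^2-V)$. Nonexpansiveness of the projection gives $\|y_s-z_s\|\le\beta\|g_s\|/N$. Consequently,

$$\frac1N\sum_s\langle g_s,y_s-z_s\rangle\le S,\qquad\sum_s\|y_s-z_s\|^2\le\beta S.\tag{A.1}$$

The first of these inequalities completes the proof of (2.8).

*Step 2: variation.* We use dyadic chaining, as in the Rademacher–Menshov inequality. For $s<s'$, let $J$ be the smallest level with $b_J(s')-b_J(s)\le1$. If two block numbers differ by at least two, their parent blocks are distinct. Hence $s$ and $s'$ lie in different blocks at every level up to $J$, and in adjacent blocks at level $J$.

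The average $\bar z_{j+1,b}$ is at distance $d_{j,2b}/2$ from the average over each of its two halves. Passing from $z_s$ up to level $J$, across to the adjacent block, and down to $z_{s'}$ gives

$$\|z_s-z_{s'}\|\le d_{J,b_J(s')}+\frac12\sum_{j<J}\big(d_{j,2b_{j+1}(s)}+d_{j,2b_{j+1}(s')}\big).$$

The coefficients sum to $J+1\le\ell$. By the Cauchy–Schwarz inequality, $\|z_s-z_{s'}\|^2$ is at most $\ell$ times the same expression with each $d$ squared.

Sum over the consecutive pairs $(s,s')=(s_{l-1},s_l)$. A given block is left by at most one pair and entered by at most one pair. Each $d_{j,b}^2$ therefore appears at most once in each of the three positions, with total coefficient at most two. Thus

$$\sum_l\|z_{s_l}-z_{s_{l-1}}\|^2\le2\ell V.$$

Finally,

$$\|y_s-y_{s'}\|^2\le3\big(\|y_s-z_s\|^2+\|z_s-z_{s'}\|^2+\|z_{s'}-y_{s'}\|^2\big).$$

Each time belongs to at most two pairs, so (A.1) gives (2.9). ∎

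## References

1. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
2. W. Asness, B. Keith, B. Lazarov, A. Malandii, and S. Uryasev. Exponential adaptive smoothing and importance sampling for optimization of the conditional value-at-risk. arXiv:2606.11515, 2026.
3. M. Broadie, Y. Du, and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science* 57, 2011.
4. Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. NeurIPS, 2022. arXiv:2203.13225.
5. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. COLT, 2021.
6. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.
7. S. Curi, K. Y. Levy, S. Jegelka, and A. Krause. Adaptive sampling for stochastic risk-averse learning. NeurIPS, 2020.
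8. E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7, 2006.
9. E. Gladin, A. Popova, and G. Babinskii. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872, 2026.
10. T. B. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.
11. I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.
12. G. Lan. Gradient sliding for composite optimization. *Math. Program.* 159, 2016.
13. D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020. arXiv:2010.05893.
14. N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
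15. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
16. R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.
17. S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* 11, 2010.
18. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
19. J. Wang, P. Wonka, and J. Ye. Scaling SVM and least absolute deviations via exact data reduction. arXiv:1310.7048, 2013.
20. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
21. J. Zhang and P. Jaillet. Multi-timescale gradient sliding for distributed optimization. Preprint, 2025.
22. Y. Zhang and L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. *J. Mach. Learn. Res.* 18, 2017.
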